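# Exponentially many summands are needed to save a fraction of the parameters of a generic tensor train

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove that the number of parameters of the tensor-train (TT) format marks a sharp threshold. Fix a mode size $n\ge2$ and a rank $r\ge 2$, and take any algebraic format whose number of parameters is smaller by a constant factor. A generic $d$-dimensional train is then a sum, or a limit of sums, of tensors from that format only if the number of summands is exponential in $d$. The same holds for the TT format combined with the Tucker decomposition ($n\ge r$). Both facts follow from a dimension estimate that is valid for every algebraic family of injective trains. We also show that, when $r$ is large in terms of $n$ and $\varepsilon$ and $d$ is large, a generic train has border rank at least $n^{(1-\varepsilon)d}$. Unfolding matrices can certify only $n^{d/2}$.

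## 1. Introduction

A lower bound is presented for the compression of tensor trains into other formats. In the matrix form of Oseledets [1], a tensor of size $n\times\dots\times n$ is written as

$$A(i_1,\dots,i_d)=G_1^{(i_1)}G_2^{(i_2)}\cdots G_d^{(i_d)},\qquad(1)$$

where $G_k^{(i)}$ is an $r_{k-1}\times r_k$ matrix and $r_0=r_d=1$. For ranks $r$ this takes $O(dnr^2)$ parameters, or $O(dnr+dr^3)$ if the Tucker ranks are also $r$.

A dimension count shows that a smaller format cannot contain all these tensors. But one can try to write a train as a sum

$$A=T_1+\dots+T_R\qquad(2)$$

of cheaper tensors and process them one at a time. The canonical decomposition does this with rank-one tensors. Other candidates are trains of lower rank in different orders of the modes, trains with sparse cores, and other tensor networks. If each summand has half as many parameters as $A$, the dimension count gives only $R\ge2$. We show that $R$ has to be exponential in $d$, whatever the summands are, and that the same is true for any fixed fraction of saved parameters.

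We work over $\mathbb C$. A *format with $s$ parameters* is an algebraic set $Y$ of tensors with $0\in Y$ and $\dim Y\le s$. It may be reducible, so different summands may use different networks. Denote by $\sigma_R(Y)$ the closure of the set of sums (2) with all $T_z\in Y$. Let $R_Y(A)$ be the least $R\ge1$ with $A\in\sigma_R(Y)$, or $\infty$ if there is none. For rank-one summands this is the border rank, called the effective rank in [1]. Real formats are covered by passing to their complex Zariski closures.

The closest earlier result is due to Khrulkov, Novikov and Oseledets [2]: for even $d$, a generic train has canonical rank at least $\min(n,r)^{d/2}$. Its proof uses an unfolding matrix, as does the comparison of tree formats in [3]. Unfoldings cannot give more than $n^{d/2}$, and no linear rank method can give more than $2^dn^{\lfloor d/2\rfloor}$ [4]. Exponential lower bounds for sums of trains in different orders are proved in [5], for tensors that are not themselves trains of small rank.

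Our proof differentiates (2) many times with respect to the parameters of $A$. The estimate for the right-hand side is a form of Terracini's lemma for osculating spaces [6]. It is also related to transcendence arguments [7, Chapter 5], to the method of partial derivatives [8], and to bounds for circuits of low algebraic rank [9]. For the left-hand side we use the intersection property of injective matrix product states [10, 11]. The main new step is Lemma 4, which shows that every high-dimensional family of injective trains has many independent higher derivatives.

## 2. Number of parameters of a sum

For an interval of modes $I=[a,b]$ put
$$G_I^{(i_I)}=G_a^{(i_a)}\cdots G_b^{(i_b)}.$$
Call $I$ *injective* if these products span all $r_{a-1}\times r_b$ matrices. The cores are *$\ell$-injective*, where $1\le\ell<d$, if every interval of $\ell$ modes is injective. Generic cores of rank $r$ have this property with $\ell=2\lceil\log_n r\rceil$ (Section 5).

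A *family of trains* is an irreducible algebraic set of tuples $(G_1,\dots,G_d)$. The cores may be structured and may depend on each other. The *dimension* of the family is the dimension of the set of tensors (1) that it produces.

**Theorem 1.** *Let a family of trains have dimension $D$ and contain an $\ell$-injective member. Suppose that each single core ranges over a set of dimension at most $p$, where $p\geq 1$, and put $w=6\ell p$. If all tensors of the family lie in $\sigma_R(Y)$ for a format $Y$ with $s$ parameters, then*

$$R\ \ge\ \prod_{i=1}^{j}\frac{D-iw}{s+i}\qquad\text{for every } j\ge1 \text{ with } jw<D.\qquad(3)$$

*Consequently,*

$$D\ \le\ s+\sqrt{14\,\ell pD\,\ln(eR)}\ \le\ s+4p\sqrt{\ell d\,\ln(eR)}.\qquad(4)$$

The set $\sigma_R(Y)$ can have dimension as large as $Rs$. Yet for fixed $n,r,\ell$ and $R=2^{o(d)}$, the $\ell$-injective trains inside it depend on only $s+o(d)$ parameters, essentially the number for one summand.

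Injectivity cannot be dropped. Consider the tensors
$$\sum_{k=1}^d t_k\; e_1^{\otimes(k-1)}\otimes e_2\otimes e_1^{\otimes(d-k)}.$$
They have compression ranks at most 2 and $d$ parameters, and they are sums of $d$ tensors from a format with one parameter.

Theorem 1 is proved in the next two sections.

## 3. Derivatives of a sum

Let $K\subset\mathbb C$ be a countable algebraically closed field over which $Y$ and the family are defined. Let $\mathrm{Der}$ be the complex vector space of derivations $\partial:\mathbb C\to\mathbb C$ that vanish on $K$. Derivations act on arrays entrywise. We use two standard facts.

**(F1)** For an array $x$ of complex numbers, the linear map $\partial\mapsto\partial x$ on $\mathrm{Der}$ has rank $\operatorname{trdeg}_K K(x)$ [12, Chapter VIII].

**(F2)** Let $f$ be a polynomial map on an affine algebraic set $X$, and let $A$ lie in the closure of $f(X)$. Then $X$ has a point $x$ over the field $L=\mathbb C((\tau))$ of formal Laurent series with $f(x)=A+O(\tau)$ [7, Chapter 20].

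Define
$$\mu_j(A)=\dim\operatorname{span}_{\mathbb C}\{\partial_1\cdots\partial_jA:\ \partial_1,\dots,\partial_j\in\mathrm{Der}\}.$$

**Lemma 1.** *If $A\in\sigma_R(Y)$, then $\mu_j(A)\le R\binom{s+j}{j}$.*

*Proof.* By (F2) there are points $T_1,\dots,T_R$ of $Y$ over $L$ with
$$\tilde A:=T_1+\dots+T_R=A+O(\tau).$$
Extend each $\partial\in\mathrm{Der}$ to $L$ coefficientwise.

Fix one summand $T$. It satisfies the equations of $Y$, so the field $K(T)\subset L$ has a transcendence basis $y_1,\dots,y_{s'}$ over $K$ with $s'\le s$. The partial derivatives $\partial/\partial y_b$ extend uniquely to commuting derivations of $K(T)$. For $\partial\in\mathrm{Der}$ and $x\in K(T)$ we have
$$\partial x=\sum_b(\partial y_b)\,\frac{\partial x}{\partial y_b},$$
because both sides are derivations $K(T)\to L$ that agree on $K(y_1,\dots,y_{s'})$.

Let $S_j(T)$ be the $L$-span of the partial derivatives of $T$ in $y$ of order at most $j$. Its dimension is at most $\binom{s+j}{j}$. The last formula and the Leibniz rule give $\partial S_j(T)\subset S_{j+1}(T)$. Hence all tensors $\partial_1\cdots\partial_j\tilde A$ lie in $\sum_z S_j(T_z)$.

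Finally, $\partial_1\cdots\partial_j\tilde A=\partial_1\cdots\partial_jA+O(\tau)$. If some derivatives of $A$ are independent over $\mathbb C$, the corresponding derivatives of $\tilde A$ have a minor with nonzero constant term. They are therefore independent over $L$. ∎

## 4. Derivatives of a tensor train

In this section the cores are $\ell$-injective.

**Lemma 2.** *Every interval of at least $\ell$ modes is injective. In particular, $A\ne0$.*

*Proof.* Let $[a,b]$ have more than $\ell$ modes, and assume by induction that $[a,b-1]$ is injective. Then the products over $[a,b]$ span the same space as the matrices $XG_b^{(i)}$ with arbitrary $X$ and $i$. The rows of the matrices $G_b^{(i)}$ together span $\mathbb C^{r_b}$, since $[b-\ell+1,b]$ is injective. So this space contains all matrices. ∎

Let $W_I$ be the space of tensors $i_I\mapsto\operatorname{tr}(ZG_I^{(i_I)})$, where $Z$ is an arbitrary matrix of the appropriate size. An *$I$-fiber* of a tensor is obtained by fixing all indices outside $I$. A *window* is an interval of $\ell+1$ modes.

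The next lemma is the intersection property from [10, 11]. We include a proof for cores that vary with $k$.

**Lemma 3.** *If for every window $I$ all $I$-fibers of a tensor $B$ lie in $W_I$, then $B$ is a multiple of $A$.*

*Proof.* We show by induction on $k\ge\ell+1$ that all $[1,k]$-fibers of $B$ lie in $W_{[1,k]}$. For $k=\ell+1$ this is assumed.

For larger $k$, write such a fiber as $X(a,b,c)$, where $a$, $b$, $c$ collect the indices in $[1,k-\ell-1]$, $[k-\ell,k-1]$ and $\{k\}$. Let $P^{(a)}$ and $Q^{(b)}$ be the products of cores over the first two intervals. The induction hypothesis and the assumption on the window $[k-\ell,k]$ give columns $y^{(c)}$ and matrices $Z^{(a)}$ with
$$X(a,b,c)=P^{(a)}Q^{(b)}y^{(c)}=\operatorname{tr}\big(Z^{(a)}Q^{(b)}G_k^{(c)}\big).$$
The $Q^{(b)}$ span all matrices, so $y^{(c)}P^{(a)}=G_k^{(c)}Z^{(a)}$.

Since $A\neq0$, there are an index $a_0$ and a column $v$ with $P^{(a_0)}v=1$. Then $y^{(c)}=G_k^{(c)}Z^{(a_0)}v$, and so $X\in W_{[1,k]}$. For $k=d$ we have $W_{[1,d]}=\mathbb CA$. ∎

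**Lemma 4.** *Suppose that $\operatorname{trdeg}_KK(A)=D$ and $\operatorname{trdeg}_KK(G_k)\le p$ for all $k$. If $j\ge1$ and $jw<D$, then*
$$\mu_j(A)\ge\frac1{j!}\prod_{i=1}^j(D-iw).$$

*Proof.* For a linear functional $\varphi$ on tensors with modes in $I$, write
$$\varphi(G_I)=\sum_{i_I}\varphi(i_I)\,G_I^{(i_I)},\qquad \varphi(\partial G_I)=\sum_{i_I}\varphi(i_I)\,\partial G_I^{(i_I)}.$$
The coefficients of $\varphi$ are never differentiated. A *local form* with window $I$ is a linear form on $\mathrm{Der}$ of the type
$$\omega(\partial)=e_\alpha^\top\,\varphi(\partial G_I)\,e_\beta,\qquad\text{where }\varphi(G_I)=0.$$

*Step 1: the local forms span a space of dimension $M\ge D-1$.* Suppose that all of them vanish at $\partial$. The condition $\varphi(G_I)=0$ means that $\varphi$ annihilates $W_I$. Hence for every window $I$, each matrix entry of $\partial G_I$, as a function of $i_I$, lies in $W_I$.

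Write $A$ as the product of the parts before, in and after $I$, and apply the Leibniz rule. All three terms have their $I$-fibers in $W_I$. By Lemma 3, $\partial A\in\mathbb CA$.

So the map $\partial\mapsto\partial A$ has rank at most one on a subspace of codimension $M$. Its rank on $\mathrm{Der}$ is $D$ by (F1), which gives $D\le M+1$.

*Step 2: counting separated sets.* Choose a basis $\omega_1,\dots,\omega_M$ consisting of local forms, and fix a window for each. The forms whose windows lie in an interval $J$ factor through the map $\partial\mapsto(\partial G_k)_{k\in J}$. By (F1), the basis contains at most $p|J|$ such forms.

Discard the forms whose window has fewer than $\ell$ modes before it or after it. These windows lie in the first or the last $2\ell$ modes. So at least $D-1-4\ell p\ge D-w$ forms remain.

Call a set of remaining forms *separated* if at least $\ell$ modes lie between any two of their windows. A window that is not separated from $[a,a+\ell]$ lies in $[a-2\ell,a+3\ell]$. Thus choosing one form excludes at most $(5\ell+1)p\le w$ forms, itself included. It follows that there are at least
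$$\frac1{j!}\prod_{i=1}^j(D-iw)$$
separated sets of size $j$.

*Step 3: separated sets give independent derivatives.* Choose $\partial_1,\dots,\partial_M\in\mathrm{Der}$ with $\omega_a(\partial_b)=\delta_{ab}$. For $E\subset\{1,\dots,M\}$, let $\partial_E$ be the composition of the $\partial_b$, $b\in E$, in increasing order.

Let $E=\{a_1,\dots,a_j\}$ be separated, with windows $I_1,\dots,I_j$ from left to right. Let $\varphi_h,\alpha_h,\beta_h$ be the data defining $\omega_{a_h}$. The other modes form intervals $J_0,\dots,J_j$, each of length at least $\ell$. By Lemma 2 there are functionals $\psi_0,\dots,\psi_j$ with
$$\psi_0(G_{J_0})=e_{\alpha_1}^\top,\qquad \psi_h(G_{J_h})=e_{\beta_h}e_{\alpha_{h+1}}^\top\quad(0<h<j),\qquad \psi_j(G_{J_j})=e_{\beta_j}.$$
Put
$$\lambda_E=\psi_0\otimes\varphi_1\otimes\psi_1\otimes\dots\otimes\varphi_j\otimes\psi_j.$$

Take any $E'=\{b_1,\dots,b_j\}$. Expand $\partial_{E'}A$ by the Leibniz rule over the $2j+1$ intervals, and apply $\lambda_E$. A term vanishes if some window receives no derivation, because $\varphi_h(G_{I_h})=0$. In the remaining terms, each window receives exactly one derivation and the intervals $J_h$ receive none. Therefore
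$$\lambda_E(\partial_{E'}A)=\sum_{\pi\in \mathfrak S_j}\ \prod_{h=1}^j\omega_{a_h}\big(\partial_{b_{\pi(h)}}\big)=\begin{cases}1,&E'=E,\\0,&E'\ne E.\end{cases}$$
So the tensors $\partial_EA$, over the separated sets $E$ of size $j$, are linearly independent. ∎

*Proof of Theorem 1.* Choose a member of the family that lies in no proper subvariety defined over $K$. It exists because $K$ is countable. It is $\ell$-injective, since this is a nonempty open condition defined over $K$. It also satisfies the assumptions of Lemma 4. Now Lemmas 1 and 4 give (3), because $\binom{s+j}{j}=\frac1{j!}\prod_{i=1}^j(s+i)$.

For (4) we may assume $\Delta=D-s>0$. Put $u=w+1\le7\ell p$. We claim that

$$\ln R\ge\frac{\Delta^2}{2uD}-1.\qquad(5)$$

If $\Delta<u$, the right-hand side is negative. Otherwise take $j=\lfloor\Delta/u\rfloor$ in (3). Since $\ln(x/y)\ge(x-y)/D$ for $0<y\le x\le D$, we get
$$\ln R\ \ge\ \sum_{i=1}^j\frac{\Delta-iu}{D}\ \ge\ \int_1^{\Delta/u}\frac{\Delta-xu}{D}\,dx\ =\ \frac{(\Delta-u)^2}{2uD}\ \ge\ \frac{\Delta^2}{2uD}-1.$$
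This proves (5), and with it the first inequality in (4). The second follows from $D\le dp$. ∎

## 5. Compression into smaller formats

Let $n,r\ge2$ and $r_1=\dots=r_{d-1}=r$, and put $\ell=2\lceil\log_nr\rceil$. We apply Theorem 1 to the two formats of [1].

* The *TT family* has arbitrary cores. Here $p=nr^2$.
* The *TT–Tucker family*, for $n\ge r$, has cores $G_k^{(i)}=\sum_{m=1}^rU_k(i,m)H_k^{(m)}$ with arbitrary $U_k$ and $H_k$. Here $p=r(n-r)+r^3$ and $\ell=2$.

"Almost every" means outside a proper algebraic subset of the parameters, which may depend on $Y$. In particular, the exceptional real parameters have measure zero.

**Theorem 2.** *Let $d\ge2\ell$, and let $D$ be the dimension of one of these two families.*

*(a) If a format $Y$ has $s\le(1-\delta)D$ parameters, where $0<\delta\le1$, then for almost every $A$ in the family*
$$R_Y(A)\ge\exp\Big(\frac{\delta^2d}{56\,\ell}-1\Big).$$

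*(b) Let $d\ge448\ell$ and $2d\le s\le D/2$. Every format with $s$ parameters satisfies*
$$R_Y(A)\ge(D/s)^{d/(1300\ell)}$$
*for almost every $A$ in the family. Some format with $s$ parameters satisfies $R_Y(A)\le(D/s)^{12d}$ for all $A$ in the family.*

One summand suffices when $s=D$, so the threshold in (a) is sharp. For $n\ge r$, part (b) gives the optimal number of summands in its range as $(D/s)^{\Theta(d)}$, with absolute constants.

*Proof.* *Injectivity.* The family is irreducible and injectivity is an open condition. So it suffices to make each interval of $\ell=2h$ modes injective separately.

Number indices from zero. Define $r\times r$ matrices by $X^{(i)}e_\beta=e_{n\beta+i}$ if $n\beta+i<r$, and $X^{(i)}e_\beta=0$ otherwise. Use the core $X^{(i)}$ in the first $h-1$ modes of the interval, $X^{(i)}e_0e_0^\top$ in the next mode, and $(X^{(i)})^\top$ in the last $h$ modes. At an end of the train keep only one row or column.

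Every number below $r$ has at most $h$ digits in base $n$, so the products include all matrix units. For $n\ge r$ these cores have at most $r$ nonzero slices, so they are also TT–Tucker cores.

*Dimension.* Put $\rho_k=\min(r,n^k,n^{d-k})$. By [13], the TT family has dimension
$$D=1+\sum_{k=1}^d\rho_k(n\rho_{k-1}-\rho_k).\qquad(6)$$
All terms are nonnegative, and at least $d-\ell$ of them equal $(n-1)r^2$. Hence $D\ge dnr^2/4$.

A generic TT–Tucker tensor has all Tucker ranks equal to $r$, as the example $\sum_{\alpha<r} e_\alpha^{\otimes d}$ shows. So it determines its $d$ Tucker subspaces, and within them it is a train with mode size $r$. This gives $D\ge dr(n-r)+dr^3/4$. In both cases
$$dp/4\le D\le dp.$$

*Lower bounds.* If the family is not contained in $\sigma_R(Y)$, then almost every member lies outside this set. So assume that it is contained. Then (5) gives
$$\ln R\ge\frac{\delta^2D}{14\ell p}-1\ge\frac{\delta^2d}{56\ell}-1,$$
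which is (a).

For (b), first let $2\le D/s\le16$. Part (a) with $\delta=1/2$ gives $\ln R\ge d/(448\ell)$. This is enough, since $448\ln16<1300$.

If $D/s>16$, take $j=\lfloor D/(2w)\rfloor$ in (3). Then $d/(96\ell)\le j\le d\le s$. Each factor in (3) is at least $D/(4s)\ge(D/s)^{1/2}$, so $R\ge(D/s)^{d/(192\ell)}$.

*Upper bound.* The tensor is multilinear in at most $2d$ arrays: the $G_k$, or the $U_k$ and $H_k$. Each array has at most $p$ entries. Split the entries of each array into groups of at most $\lfloor s/(2d)\rfloor$. The number of groups needed is at most
$$4dp/s+1\le17D/s\le(D/s)^6.$$
Expanding by multilinearity gives at most $(D/s)^{12d}$ summands, each depending on at most $s$ entries. Take for $Y$ the union of the closures of their ranges. ∎

For example, let $Y$ consist of the trains of rank $r-1$ in all $d!$ orders of the modes. For fixed $n$ and $r$, formula (6) gives $\dim Y/D\to(1-1/r)^2$ as $d\to\infty$. So lowering the rank of a generic train by one costs $2^{\Omega(d)}$ summands.

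For $r>n$, comparing the ranks of an unfolding gives no bound in this example. A train of rank $n$, in a suitable order, already attains full rank in any given unfolding.

## 6. Comparison with the canonical format

Finally, let $n$ be fixed and $r$ large. For formats that are much smaller than the TT format, Lemma 1 gives an exponent close to the trivial one.

**Theorem 3.** *Let $b=2\lfloor\log_nr\rfloor+1$ and $m=\lceil d/b\rceil$. For every format $Y$ with $s$ parameters, almost every $A$ in the TT family satisfies*
$$R_Y(A)\ge n^d\Big/\binom{s+m}{m}.$$
*In particular, for every $n\ge2$ and $\varepsilon>0$ there is an $r$ such that, for all large $d$, almost every train of rank $r$ has border rank at least $n^{(1-\varepsilon)d}$.*

*Proof.* As before, one example in the family suffices. Divide the modes into $m$ intervals of length at most $b$. Let $A=B_1\otimes\dots\otimes B_m$, where the entries of the blocks are algebraically independent over $K$. The compression ranks of $A$ are at most $n^{\lfloor b/2\rfloor}\le r$.

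By (F1), for each entry of each block there is a derivation equal to one on that entry and zero on all the others. Applying one such derivation per block produces every coordinate tensor. Hence $\mu_m(A)=n^d$, and Lemma 1 gives the bound.

For rank-one summands $s\le dn\le mbn$, so $\binom{s+m}{m}\le(e(bn+1))^m$. For $d\ge b$ we have $m\le2d/b$. It remains to choose $r$ so large that $(e(bn+1))^{2/b}\le n^{\varepsilon}$. ∎

Thus the bound of the compression ranks by the effective rank in [1] has essentially no converse. Bounded compression ranks are compatible with an effective rank close to $n^d$.

| Summands | From unfoldings | This paper |
|---|---|---|
| Rank one, $r$ large in terms of $n,\varepsilon$ | $n^{\lfloor d/2\rfloor}$ | $n^{(1-\varepsilon)d}$ |
| Trains of rank $r-1\ge n$, any orders | $1$ | $2^{\Omega(d)}$ |
| Any format with $(1-\delta)D$ parameters | none | $2^{\Omega(\delta^2d/\ell)}$ |

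Table 1: Lower bounds on the number of summands for a generic train of rank $r$, as $d\to\infty$.

These bounds concern exact representations and their limits. They give no estimate at a prescribed accuracy and no example with small integer cores. We do not know whether the dependence on $\delta$ and $\ell$ in Theorem 2 is optimal.

One natural strengthening of Theorem 3 meets a known obstacle. Suppose the bound $n^{(1-o(1))d}$ held with $r=n^{O(1)}$ and growing $d=O(\log n/\log\log n)$. By a theorem of Raz [14] (see also [15]), this would imply superpolynomial formula lower bounds for iterated matrix multiplication.
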